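# Closed-Form Training Dynamics of Word2Vec-like Models Hold at Every Initialization Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Quadratic word embedding models are a solvable proxy for `word2vec`. Karkada et al. (2025) argued that, as the random initialization vanishes, these models learn the eigenvectors of a corpus matrix along independent sigmoidal curves. We remove the limit. For every target matrix and model size, we prove that the Gram matrix of the embeddings follows the same sigmoids once their initial value is replaced by the root of one scalar equation. The error bound has absolute constants, needs no spectral gap, and holds simultaneously at all times and all initialization scales. We also compute the leading-order fluctuations around this trajectory, which gives a formula for the expected loss. Finally, we locate the singular values throughout training to within $O(\log V)$ positions, where $V$ is the vocabulary size, and show that this order is optimal. The vanishing-initialization result follows as a corollary away from the transition times, where it can fail.

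## 1 Introduction

A theory of representation learning should describe a model of the size that is actually trained, started from the weights that are actually used. Most solvable theories first take a limit. They send the initialization to zero or the dimensions to infinity, and leave open how far a given training run is from the prediction.

Word embeddings are a good place to close this gap. Karkada et al. (2025) showed that the quartic approximation of the `word2vec` loss (Mikolov et al., 2013) is, for suitable hyperparameters, a matrix factorization problem. They call the resulting models *quadratic word embedding models* (QWEMs). Their main dynamical result says that from vanishing initialization each eigenvector of the target is learned along its own sigmoid.

Their derivation is heuristic, and its error estimate deteriorates as eigenvalues approach one another. For eigenvalues $1/k$ and embedding dimension $d$, it calls for an initialization exponentially small in $d$. Their experiments nevertheless agree with the theory at ordinary scales, and they suggest that the small-initialization assumption may be removable.

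**Contributions.** We remove it, with complete proofs and no assumption on the target beyond symmetry.

- We bound the distance between the Gram matrix of the embeddings and an explicit deterministic trajectory. The bound is entrywise and uniform over all times and initialization scales (Theorem 1).
- We recover the vanishing-initialization result and correct its statement (Corollary 2).
- We determine the variance of the error, its correlation across training times, and the expected loss (Theorem 3).
- We locate the singular values, uniformly along the trajectory, with an error of optimal order (Theorem 4).

Section 4 applies these results to the learned subspace and to inner products between words.

**Relation to previous work.** Sigmoidal dynamics from aligned weights are due to Saxe et al. (2014). For small unaligned weights, incremental learning has been proved in several settings (Li et al., 2021; Jiang et al., 2023; Jin et al., 2023; Min and Vidal, 2025). These results need an initialization that is small in terms of the spectrum. The flow also has a classical matrix-valued solution (Yan et al., 1994; Fukumizu, 1998), which is our starting point. That solution contains the inverse of a random matrix whose condition number can grow exponentially in time.

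The closest works average this solution in a high-dimensional limit. Bodin and Macris (2023) derived fixed-point equations for the overlaps and the spectrum, assuming that certain traces concentrate. Our scalar equations are finite-size forms of theirs, and we do not claim the equations as new. Martin et al. (2024, 2026a) analyze related flows for wide quadratic networks. Martin et al. (2026b) obtain limiting spectra and subspace alignment for two-layer linear networks at any initialization scale. They assume proportional dimensions and a limiting spectral density, and take the dimension to infinity before the small-initialization limit. Ben Arous et al. (2025) obtain asymptotic risk curves for power-law spectra. Some of these works treat untied weights or stochastic gradients, which we do not. What is new here is a finite-size theory for *every* spectrum, with sharp errors, in which one high-probability event covers the whole trajectory at every scale.

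At a fixed time our problem is related to deterministic equivalents and local laws for sample covariance matrices (Knowles and Yin, 2017; Cheng and Montanari, 2024; Cheng, 2026). The parameter $\nu$ below is familiar from ridge regression. Training, however, produces a continuum of population spectra with unbounded range, and the singular values require populations of both signs. Our proofs use Gaussian integration by parts, a Vapnik–Chervonenkis argument, and a discrete form of the method of characteristics (Huang and Landon, 2019; von Soosten and Warzel, 2019). The last of these also resembles the barrier method of Batson et al. (2012).

## 2 Preliminaries

**Notation.** The letters $C,c$ denote positive absolute constants that may change between occurrences. Constants in $O(\cdot)$ are also absolute. We write $\|\cdot\|$ for the operator or Euclidean norm and $\mathbb C^+$ for the open upper half-plane. Complex logarithms and arguments are principal. Given a failure probability $\delta\in(0,1)$, we set $L=\log(2V/\delta)$.

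**Setup.** The rows of $W\in\mathbb R^{V\times d}$, with $1\le d\le V$, are the word embeddings. Under the hyperparameter setting of Karkada et al., the QWEM loss is a multiple of $\|WW^\top-M^\star\|_F^2$ plus a constant. Here $M^\star$ is a symmetric matrix of co-occurrence statistics.

We work in an eigenbasis of $M^\star$, so the target is $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_V)$ with $\lambda_1\ge\dots\ge\lambda_V$. The eigenvalues may be repeated, zero or negative. Gradient flow is

$$\dot W=\tfrac12(\Lambda-WW^\top)W,\qquad W(0)=\sigma Z. \tag{1}$$

The matrix $Z$ has independent standard Gaussian entries, a law unaffected by the change of basis. Its rows are $z_1^\top,\dots,z_V^\top$. We study the Gram matrix $M=WW^\top$, which determines $W$ up to an orthogonal transformation of the embedding space.

**Primer on vanishing initialization.** Define

$$b_i(t)=\int_0^te^{\lambda_is}\,ds,\qquad S_i(t;\kappa)=\frac{\kappa e^{\lambda_it}}{1+\kappa b_i(t)}. \tag{2}$$

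For $\lambda_i>0$, $S_i$ is a sigmoid running from $\kappa$ to $\lambda_i$. Let $W^\star(t)$ be the $V\times d$ diagonal matrix with entries $S_i(t;s_i^2(0))^{1/2}$, where $s_1(0)\ge\dots\ge s_d(0)$ are the singular values of $W(0)$. Put $\tau_1=\lambda_1^{-1}\log(\lambda_1/\sigma^2)$. Result 3 of Karkada et al. asserts, for $\lambda_d\ge0$ and every $\tilde t\ge0$, that

$$\lim_{\sigma\to0}\ \min_{U^\top U=I}\ \|W(\tilde t\tau_1)U-W^\star(\tilde t\tau_1)\|_F=0. \tag{3}$$

## 3 QWEMs at Finite Initialization

### 3.1 The modes interact through a single scalar.

**Running initial value.** Let $\kappa=\kappa(t)$ be the positive solution of

$$\frac{\kappa}{\sigma^2}+\sum_{i=1}^Vp_i=d,\qquad p_i=\frac{\kappa b_i(t)}{1+\kappa b_i(t)}. \tag{4}$$

It is unique because the left side increases from $0$ to $\infty$ with $\kappa$. The number $p_i\in[0,1)$ can be read as the share of one embedding dimension taken by mode $i$, and $\kappa/\sigma^2$ as the unused capacity. Our prediction for the Gram matrix is

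$$\bar M(t)=\operatorname{diag}\big(S_1(t;\kappa(t)),\dots,S_V(t;\kappa(t))\big). \tag{5}$$

**Error scale.** Define

$$\omega_i=(1-p_i)\bar M_{ii},\qquad \nu=d-\sum_ip_i^2=\frac\kappa{\sigma^2}+\sum_ip_i(1-p_i). \tag{6}$$

The weight $\omega_i$ is small both when mode $i$ has small amplitude and when it has saturated. The parameter $\nu\in(0,d]$ counts the dimensions not yet committed to a mode. Differentiating (4) gives $\dot\kappa/\kappa=-\sum_i\omega_i/\nu$, so $\kappa$ decreases from $d\sigma^2$.

**Theorem 1 (Training dynamics, any initialization scale).** *For every $V$, $d$ and $\Lambda$, the following holds with probability at least $1-\delta$ over $Z$. For all $\sigma>0$, all $t\ge0$ and all $i,j$,*

$$|M_{ij}(t)-\bar M_{ij}(t)|\le\varepsilon(\nu)\sqrt{\omega_i\omega_j},\qquad \varepsilon(\nu)=\Big(e^{CL/(1+\nu)}-1\Big)^{1/2}. \tag{7}$$

*In particular, $\|M(t)-\bar M(t)\|_F\le\varepsilon(\nu)\sum_i\omega_i$.*

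*Proof.* See Appendix A.3. Each diagonal entry $M_{ii}(t)$ is exactly the sigmoid (2) evaluated at a random initial value. We find the logarithmic derivative of the density of its logarithm up to an additive error of $1/2$, which gives tail bounds at one time. We then show that all pairs $(\sigma,t)$ fall into polynomially many classes, each of which can be controlled at once.

There are two ways for the bound to be small. First, $\varepsilon(\nu)\le(2V/\delta)^C$ always, so the error vanishes when the $\omega_i$ do. This is what happens on the plateaus at vanishing initialization. Second, if $\nu\ge L$ then

$$|M_{ij}-\bar M_{ij}|\le C\sqrt{L/\nu}\,\sqrt{\bar M_{ii}\bar M_{jj}}.$$

This is a relative error bound, valid however many modes are being learned at once.

### 3.2 Vanishing initialization is a special case.

**Corollary 2.** *Fix $V,d,\Lambda$ with $\lambda_1>0$. Let $\tilde t\ge0$ satisfy $\tilde t\lambda_i\ne\lambda_1$ for all $i\le d$, and let $k=\#\{i\le d:\tilde t\lambda_i>\lambda_1\}$. If $k=d<V$, assume also that $\lambda_d>\lambda_{d+1}$. Then, almost surely,*

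$$M(\tilde t\tau_1)\to\operatorname{diag}(\lambda_1,\dots,\lambda_k,0,\dots,0)\quad\text{as }\sigma\to0,$$

*and (3) holds. Neither the condition on $\tilde t$ nor the gap condition can be dropped.*

The proof is in Appendix A.4. Plateau limits of this kind are known from the works cited in Section 1. We include the corollary to show that Theorem 1 contains (3), and to record that (3) as stated fails at the transition time $\tilde t=1$.

### 3.3 No deterministic trajectory is appreciably more accurate.

Write the normalized error as

$$X_{ij}(t)=\frac{M_{ij}(t)-\bar M_{ij}(t)}{\sqrt{\omega_i\omega_j}}.$$

**Theorem 3 (Fluctuations and loss).** *There is an absolute constant $C$ such that the following hold whenever $\nu=\nu(t)\ge C$.*

*(i) For all $i,j$,*

$$\mathbb EX_{ij}=O(\nu^{-1}),\qquad \mathbb EX_{ij}^2=\frac{1+\mathbf 1_{i=j}}{\nu}+O(\nu^{-3/2}).$$

*(ii) If $t'$ is another time with $\nu'=\nu(t')\ge C$, then for $i\ne j$,*

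$$\mathbb E\,X_{ij}(t)X_{ij}(t')=\frac1{d-\sum_lp_l(t)p_l(t')}+O\Big(\big(\nu\nu'\min(\nu,\nu')\big)^{-1/2}\Big).$$

*(iii) The expected loss is given by*

$$\mathbb E\|M-\Lambda\|_F^2=\big(1+O(\nu^{-1/2})\big)\left[\|\bar M-\Lambda\|_F^2+\frac{(\sum_i\omega_i)^2+\sum_i\omega_i^2}{\nu}\right].$$

*Proof.* See Appendix A.5.

Part (i) shows that the scale $\sqrt{\omega_i\omega_j/\nu}$ in Theorem 1 is attained for every target and every entry. It also shows that the mean squared error of $\bar M_{ij}$ is within a factor $1+O(1/\nu)$ of the variance of $M_{ij}$. No prediction that ignores the random seed can go below that variance.

### 3.4 The singular values are rigid throughout training.

The diagonal entries of $\bar M$ need not be the squared singular values of $W$, because many small off-diagonal entries can move the spectrum together. At $t=0$, for example, $\bar M$ is a multiple of the identity while $M$ is a Wishart matrix. A second scalar equation accounts for this.

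For $a\in\mathbb R^V$ and $m\in\mathbb C^+$, define

$$F_a(m)=-\frac dm+\sum_i\frac{a_i}{1+a_im},$$

$$\Theta(a,m)=\frac1\pi\Big[\sum_i\arg(1+a_im)+d(\pi-\arg m)-\operatorname{Re}F_a(m)\operatorname{Im}m\Big].$$

We use the following classical fact (Marchenko and Pastur, 1967; Silverstein and Bai, 1995). For every real $a$ and $w\in\mathbb C^+$, the equation $F_a(m)=w$ has a unique solution $m_a(w)\in\mathbb C^+$. Moreover $m_a(w)=\int(h-w)^{-1}\mu_a(dh)$ for a compactly supported positive measure $\mu_a$ of mass $d$.

For $x>0$, let $N(t,x)$ be the number of squared singular values of $W(t)$ that exceed $x$. Our prediction for it is

$$\bar N(t,x)=\lim_{\eta\downarrow0}\Theta\big(a,m_a(1+\mathrm i\eta)\big),\qquad a_i=\sigma^2\Big(\frac{e^{\lambda_it}}x-b_i(t)\Big). \tag{8}$$

**Theorem 4 (Singular value dynamics).** *The limit (8) exists and equals $\mu_a((1,\infty))$. For every $V$, $d$ and $\Lambda$, with probability at least $1-\delta$,*

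$$\sup_{\sigma>0,\ t\ge0,\ x>0}|N(t,x)-\bar N(t,x)|\le C\log(2V/\delta). \tag{9}$$

*The order is optimal. If $V=d^4$ and $d\to\infty$, the left side is at least $c\log V$ with probability tending to one, for every target.*

*Proof.* See Appendix A.6. We write $N(t,x)$ as an eigenvalue count for $\sum_ia_iz_iz_i^\top$ and add the rows one at a time. The spectral parameter moves at each step so that the predicted Stieltjes transform stays constant.

Thus the $k$-th squared singular value exceeds $x$ whenever $\bar N(t,x)\ge k+CL$, and it is at most $x$ whenever $\bar N(t,x)<k-CL$.

## 4 Linear Structure at Finite Initialization

**The learned subspace follows a logistic profile.** Suppose $d<V$, and let $\Pi(t)$ be the orthogonal projection onto the column space of $W(t)$. Set

$$\pi_i=\frac{ue^{\lambda_it}}{1+ue^{\lambda_it}},\qquad v_i=\pi_i(1-\pi_i),$$

where $u=u(t)>0$ is chosen so that $\sum_i\pi_i=d$.

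**Corollary 5.** *With probability at least $1-\delta$, for all $\sigma,t,i,j$,*

$$|\Pi_{ij}(t)-\pi_i\mathbf 1_{i=j}|\le\varepsilon\Big(\sum_lv_l\Big)\sqrt{v_iv_j}.$$

This is a finite-size, gap-free form of silent alignment. The subspace separates the eigenvalues of the target at resolution $1/t$, whatever the size of the weights. The proof is in Appendix A.3.

**Inner products between words concentrate.** Similarity scores and analogy tests are built from quantities $x^\top My$. Here $x$ and $y$ are indicator vectors of words, or differences of them, written in the eigenbasis. Let $\Omega=\operatorname{diag}(\omega_i)$, so that $0\preceq\Omega\preceq\bar M$.

**Corollary 6.** *If $\nu\ge C$, then for all deterministic $x,y\in\mathbb R^V$,*

$$\mathbb E\,|x^\top(M-\bar M)y|^2\le\frac C\nu\,(x^\top\Omega x)(y^\top\Omega y).$$

So (5) predicts the cosine between two words, or between two task vectors, with typical error $O(\nu^{-1/2})$, independently of the vocabulary size. The proof is in Appendix A.5.

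## 5 FAQ

**Why do plain sigmoids fit experiments at ordinary initialization?** Suppose that $\sum_i\min(1,d\sigma^2b_i(t))\le\gamma d$ with $\gamma<1$. Then (4) gives $(1-\gamma)d\sigma^2\le\kappa\le d\sigma^2$, and (6) gives $\nu\ge(1-\gamma)d$. If $\gamma$ is small and $d\gg L$, every $M_{ii}$ therefore follows $S_i(t;d\sigma^2)$ with small relative error. Spare capacity is enough to decouple the modes, with no eigenvalue gap.

**When does the model forget its random seed?** Take $t'=0$ in Theorem 3(ii). The correlation between $M_{ij}(0)$ and $M_{ij}(t)$, for $i\ne j$, is $\sqrt{\nu(t)/d}+O(\nu(t)^{-1/2})$. The seed is forgotten as capacity is used up.

**Limitations.** Of the four assumptions of Karkada et al., we remove one. We keep the quartic approximation, their hyperparameter setting and population gradient flow. We also keep their tied weights and Gaussian initialization, and our proofs use Gaussianity. When $\nu$ is bounded, we do not claim that the polynomial factor in (7) is sharp. The constants are not optimized, and we report no experiments.

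## Appendix A: Proofs

### A.1 Reduction to a family of random matrices

Let $E=e^{\Lambda t}$ and $B=\operatorname{diag}(b_i(t))$. The classical solution of (1) is

$$M(t)=E^{1/2}Z(\sigma^{-2}I+Z^\top BZ)^{-1}Z^\top E^{1/2}. \tag{10}$$

Indeed, both sides solve $\dot M=\frac12(\Lambda M+M\Lambda)-M^2$ and equal $\sigma^2ZZ^\top$ at $t=0$.

In Sections A.1–A.5 we put $a_i=\kappa b_i$ and $r=\kappa/\sigma^2$. Then $p_i=a_i/(1+a_i)$ and $r=d-\sum_ip_i$, and (10) gives

$$X_{ij}=(1+a_i)(1+a_j)\,z_i^\top Gz_j-(1+a_i)\mathbf 1_{i=j},\qquad G=\Big(rI+\sum_la_lz_lz_l^\top\Big)^{-1}. \tag{11}$$

A superscript on $G$ lists rows omitted from the sum, with $r$ unchanged. Set $q_i=z_i^\top G^{(i)}z_i$. For $i\ne j$, let $q_{ij}$ and $q_\pm$ be the values of the quadratic form $G^{(ij)}$ at $z_j$ and at $(z_i\pm z_j)/\sqrt2$. Then $z_i^\top G^{(ij)}z_j=(q_+-q_-)/2$, and the Sherman–Morrison formula gives

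$$X_{ii}=(q_i-1)\frac{1+a_i}{1+a_iq_i},\qquad X_{ij}=\frac{q_+-q_-}2\cdot\frac{1+a_i}{1+a_iq_i}\cdot\frac{1+a_j}{1+a_jq_{ij}}. \tag{12}$$

For $a\ge0$, the ratio $(1+a)/(1+aq)$ lies between $1$ and $1/q$. Therefore

$$|\log q|\le s\ \text{ for each form } q \text{ in (12)}\quad\Longrightarrow\quad|X_{ij}|\le e^{3s}-1. \tag{13}$$

The next lemma is the source of uniformity in time. Let $\mathcal F$ be the family of functions

$$f(\lambda)=ue^{\lambda t}+v\int_0^te^{\lambda s}\,ds,\qquad u,v\in\mathbb R,\ t\ge0.$$

**Lemma A.1.** *For any real thresholds $c_1,\dots,c_n$, the array $(\mathbf 1\{f(\lambda_i)\ge c_k\})_{i,k}$ takes at most $(nV+1)^5$ values as $f$ ranges over $\mathcal F$.*

*Proof.* By the Sauer–Shelah lemma, it suffices to show that no six pairs $(\lambda,c)$ are shattered. Shattered pairs have distinct $\lambda$, so order them by $\lambda$. Choose $f_1,f_2\in\mathcal F$ realizing the two alternating patterns. Then $f_1-f_2$ strictly alternates in sign at six points, so it has at least five zeros. However,

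$$\lambda(f_1-f_2)=(u_1\lambda+v_1)e^{\lambda t_1}-(u_2\lambda+v_2)e^{\lambda t_2}-(v_1-v_2).$$

By Rolle's theorem, a nonzero exponential polynomial $\sum_kP_k(\lambda)e^{t_k\lambda}$ has fewer than $\sum_k(1+\deg P_k)$ real zeros. Here that allows at most four. ∎

### A.2 The law of a quadratic form

**Lemma A.2.** *Let $r>0$ and $a_l\ge0$ be arbitrary. Let $y$ and the finitely many $z_l$ be independent standard Gaussian vectors in $\mathbb R^d$. Define*

$$G=\Big(rI+\sum_la_lz_lz_l^\top\Big)^{-1},\qquad q=y^\top Gy,\qquad h(s)=rs+\sum_l\frac{a_ls}{1+a_ls}.$$

*Then $\ell=\log q$ has a positive, locally Lipschitz density $f$. Almost everywhere,*

$$(\log f)'(\ell)=\tfrac12\big(d-h(e^\ell)-\bar\alpha(\ell)\big),\qquad0\le\bar\alpha\le1. \tag{14}$$

*If $|h(1)-d|\le4$ and $\tilde\nu:=h'(1)\ge400$, then for all $s\ge0$,*

$$\mathbb P\big(|\ell|>\tilde\nu^{-1/2}+s\big)\le\exp\big(-\tilde\nu\min(s^2,s)/16\big). \tag{15}$$

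*Proof.* Rotating the pair $(y,z_l)$ preserves its law. Let $\mathcal D_l$ be the generator, so $\mathcal D_ly=z_l$ and $\mathcal D_lz_l=-y$. Then $\mathcal D_lG=a_lG(yz_l^\top+z_ly^\top)G$. With $g_l=y^\top Gz_l$, we obtain

$$\mathcal D_lq=2g_l(1+a_lq),\qquad \mathcal D_lg_l=(1+a_lq)z_l^\top Gz_l-q+a_lg_l^2.$$

Let $\psi$ be smooth with compact support in $(0,\infty)$. Since $\|G\|\le1/r$, all expressions below are polynomially bounded. The identity $\mathbb E\,\mathcal D_l[a_lg_l\psi(q)/(1+a_lq)]=0$ reads

$$\mathbb E\left[\Big(a_lz_l^\top Gz_l-\frac{a_lq}{1+a_lq}-\frac{a_l^2g_l^2}{1+a_lq}\Big)\psi(q)+2a_lg_l^2\psi'(q)\right]=0.$$

Gaussian integration by parts in $y$ gives

$$\mathbb E\big[(r\operatorname{tr}G-rq)\psi(q)+2r\,y^\top G^2y\,\psi'(q)\big]=0.$$

Add all these identities and use

$$r\operatorname{tr}G+\sum_la_lz_l^\top Gz_l=d,\qquad r\,y^\top G^2y+\sum_la_lg_l^2=q.$$

The result is

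$$\mathbb E\big[(d-h(q)-\alpha)\psi(q)+2q\psi'(q)\big]=0,\qquad 0\le\alpha:=\sum_l\frac{a_l^2g_l^2}{1+a_lq}\le\frac{\sum_la_lg_l^2}q\le1.$$

Conditioning on $G$ shows that $\ell$ has a density $f$. With $\bar\alpha=\mathbb E[\alpha\mid\ell]$, the last identity says that $f'=\frac12(d-h(e^\ell)-\bar\alpha)f$ in the sense of distributions. The coefficient is locally bounded, which gives (14) and the stated regularity.

Comparing term by term, $\frac d{d\ell}h(e^\ell)$ lies between $\tilde\nu e^{-|\ell|}$ and $\tilde\nu e^{|\ell|}$. Hence

$$|h(e^\ell)-h(1)|\ge\tfrac12\tilde\nu\min(|\ell|,1),\qquad h(e^\ell)-h(1)=\tilde\nu\ell+O(\tilde\nu\ell^2e^{|\ell|}). \tag{16}$$

For $|\ell|\ge\tilde\nu^{-1/2}$ we have $\tilde\nu\min(|\ell|,1)\ge20$, so

$$\operatorname{sign}(\ell)(\log f)'(\ell)\le\tfrac52-\tfrac14\tilde\nu\min(|\ell|,1)\le-\tfrac18\tilde\nu\min(|\ell|,1).$$

Moving such a point outward by $s$ therefore multiplies $f$ by at most $\exp(-\tilde\nu\min(s^2,s)/16)$. Integrating over $|\ell|\ge\tilde\nu^{-1/2}$ proves (15). ∎

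### A.3 Proofs of Theorem 1 and Corollary 5

Call $a$ *admissible* if $a_i=f(\lambda_i)$ for some $f\in\mathcal F$ with $u,v\ge0$, and if $r:=d-\sum_ip_i>0$, where $p_i=a_i/(1+a_i)$. Admissible weights satisfy $a_1\ge\dots\ge a_V\ge0$. Define $X$ by (11), and put $\nu=d-\sum_ip_i^2$.

Every pair $(\sigma,t)$ gives admissible weights. It therefore suffices to prove that, with probability at least $1-\delta$,

$$|X_{ij}|\le\varepsilon(\nu)\quad\text{for all }i,j\text{ and all admissible }a. \tag{17}$$

**The case $\nu\ge500$.** First restrict to weights with $a_1\le n$ and $r\ge1/n$. Our bounds will not depend on $n$, and the failure events increase with $n$, so this loses nothing.

Group the weights by the vector $(\lfloor Vp_l\rfloor)_l$. By Lemma A.1 there are at most $(V^2+1)^5$ groups. Within a group, each $p_l$ varies by at most $1/V$ and $r$ varies by at most $1$.

Let $(r^-,a^-)$ and $(r^+,a^+)$ be the coordinatewise infimum and supremum over a group. Each form in (12) is nonincreasing in $r$ and in every $a_l$. Throughout the group it thus lies between its values at these two deterministic parameter choices.

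For either choice, after omitting at most two rows, we have $|h(1)-d|\le4$. We also have $|h'(1)-\nu|\le3$ for every member of the group. In each form, the vector is standard Gaussian and independent of the remaining rows. So (15) applies.

There are at most $4V^2$ forms. By a union bound over forms, groups and the two choices, with probability at least $1-\delta/2$ every form satisfies

$$|\log q|\le s:=C\big(\sqrt{L/\nu}+L/\nu\big).$$

If $L\le\nu$, then (13) gives $X_{ij}^2\le CL/\nu$. If $L>\nu$, it gives $X_{ij}^2\le e^{6s}-1\le e^{CL/\nu}-1$. Both imply (17).

**The case $\nu<500$.** Here it suffices to prove $|X_{ij}|\le K^C$, where $K=4V^2/\delta$.

Let $Z_1$ be the top $d\times d$ block of $Z$, and let $u_1,\dots,u_d$ be the columns of $Z_1^{-1}$. Each $1/\|u_i\|$ is the distance from one row of $Z_1$ to the span of the others, so it is distributed as the absolute value of a standard Gaussian. Together with Markov's inequality for $\|Z\|_F^2$, this shows that $\|Z\|,\|Z_1^{-1}\|\le K$ with probability at least $1-\delta/2$. The rest is deterministic.

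Since the weights are ordered, $d=r+\sum_lp_l\le r+d-1+Va_d$. Hence

$$G^{-1}\succeq(r+a_dK^{-2})I\succeq(VK^2)^{-1}I.$$

For $l>d$ we have $(d+1)p_l\le d$, and so $a_l\le d$. Thus both $G$ and $T=rI+\sum_{l>d}a_lz_lz_l^\top$ have norm at most $K^C$.

For $i\le d$ we have $G^{-1}u_i=a_iz_i+Tu_i$, that is,

$$a_iGz_i=u_i-GTu_i.$$

So $\|a_iGz_i\|\le K^C$ for $i\le d$. The same bound holds for $i>d$, because then $a_i\le d$. Now expand (11):

$$X_{ij}=(1+a_i+a_j)z_i^\top Gz_j-\mathbf 1_{i=j}+\big[a_ia_jz_i^\top Gz_j-a_i\mathbf 1_{i=j}\big].$$

The terms outside the bracket are at most $K^C$ in absolute value. So is the bracket if $\max(i,j)>d$. If $i,j\le d$, the bracket equals $-(a_jGz_j)^\top Tu_i$, which obeys the same bound. This proves (17) and Theorem 1. ∎

**Proof of Corollary 5.** By (10), $\Pi=E^{1/2}Z(Z^\top EZ)^{-1}Z^\top E^{1/2}$. The weights $a_i=u'e^{\lambda_it}$ are admissible for $0<u'<u$. By (11),

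$$\sqrt{a_ia_j}\,z_i^\top Gz_j-p_i\mathbf 1_{i=j}=X_{ij}\sqrt{p_i(1-p_i)p_j(1-p_j)}.$$

Apply (17) and let $u'\uparrow u$. Then $r\to0$, $p_i\to\pi_i$ and $\nu\to\sum_lv_l$, while the first term tends to $\Pi_{ij}$. ∎

### A.4 Proof of Corollary 2

The case $\tilde t=0$ is immediate, so let $t=\tilde t\tau_1\to\infty$. Then $\sigma^2b_i\to\infty$ if $\tilde t\lambda_i>\lambda_1$, and $\sigma^2b_i\to0$ if $\tilde t\lambda_i<\lambda_1$. We claim that $p_i\to\mathbf 1_{i\le k}$.

Suppose $k<d$. Since $\kappa\le d\sigma^2$, we have $p_i\to0$ for $i>k$. Equation (4) then gives $\kappa/\sigma^2\ge d-k-o(1)$, so $p_i\to1$ for $i\le k$.

Suppose $k=d$. Then $b_i/b_d\to0$ for $i>d$. For any fixed $A>0$, the left side of (4) evaluated at $A/b_d$ is at most $d-1/(1+A)+o(1)$. Hence $\kappa b_d\to\infty$. So $p_i\to1$ for $i\le d$, and (4) forces $p_i\to0$ for $i>d$.

Now $\bar M_{ii}=p_ie^{\lambda_it}/b_i$ and $e^{\lambda_it}/b_i\to\max(\lambda_i,0)$. Thus $\bar M$ has the stated limit, and every $\omega_i\to0$. Almost surely the conclusion of Theorem 1 holds for some $\delta>0$, so $M$ has the same limit. By (2), so does $W^\star W^{\star\top}$. Two $V\times d$ matrices with equal Gram matrices differ by a right orthogonal factor, so (3) follows by compactness.

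For the first exception, take $V\ge2$, $\lambda_1>\lambda_2$ and $\tilde t=1$. Then $\sigma^2E\to\operatorname{diag}(\lambda_1,0,\dots,0)$ and $\sigma^2B\to\operatorname{diag}(1,0,\dots,0)$. By (10) and (2),

$$\|W(\tau_1)\|^2\to\frac{\lambda_1\|z_1\|^2}{1+\|z_1\|^2},\qquad\|W^\star(\tau_1)\|^2\to\frac{\lambda_1\|Z\|^2}{1+\|Z\|^2}.$$

These limits differ almost surely, so (3) fails.

For the second, suppose $k=d$ and $\lambda_d=\lambda_{d+1}$. Then $M_{dd}$ and $M_{d+1,d+1}$ have the same law. But (3) would make them converge to $\lambda_d>0$ and to $0$. ∎

### A.5 Proofs of Theorem 3 and Corollary 6

**Moment bounds.** Let $\Gamma$ be $G$ with at most three rows omitted. Let $y$ be an independent standard Gaussian vector, and put $e^\ell=q=y^\top\Gamma y$. Lemma A.2 applies with $|\tilde\nu-\nu|\le1$. Integrating (15) shows that, for $\nu\ge C$,

$$\big\|e^{4|\ell|}-1\big\|_{L^{16}}=O(\nu^{-1/2}). \tag{18}$$

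Next take $k=\lfloor\tilde\nu/32\rfloor$. By (15), $\mathbb P(\ell>2+s)\le e^{-2ks}$, so $\mathbb Eq^k\le2e^{2k}$. On the other hand $q\ge\|\Gamma\|\gamma^2$, where $\gamma$ is the component of $y$ along a top eigenvector of $\Gamma$. This $\gamma$ is standard Gaussian and independent of $\Gamma$, and $\mathbb E\gamma^{2k}\ge(k/e)^k$. Hence

$$\big(\mathbb E\|\Gamma\|^8\big)^{1/8}\le\big(\mathbb E\|\Gamma\|^k\big)^{1/k}=O(1/\nu). \tag{19}$$

**Diagonal entries.** Take $q=q_i$. By (14) and (16),

$$(\log f)'(\ell)=-\tfrac12\nu\ell+O\big(1+|\ell|+\nu\ell^2e^{|\ell|}\big).$$

By (18), the functions $f$, $\ell f$ and their derivatives are integrable. So $\int f'=0$ and $\int\ell f'=-1$. With (18), these identities give

$$\mathbb E\ell=O(1/\nu),\qquad\mathbb E\ell^2=2/\nu+O(\nu^{-3/2}).$$

By (12), $X_{ii}=\ell+O(\ell^2e^{2|\ell|})$. This proves (i) for $i=j$.

**Off-diagonal entries.** Replacing $z_i$ by $-z_i$ preserves $G$ and reverses the sign of $X_{ij}$. Thus $\mathbb EX_{ij}=0$.

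Use primes for quantities at time $t'$. Put $\Gamma=G^{(ij)}$ and $\vartheta=(\nu\nu'\min(\nu,\nu'))^{-1/2}$. In (12), the first factor is $z_i^\top\Gamma z_j$. By (18) it is $O(\nu^{-1/2})$ in $L^{16}$, and each of the other two factors is $1+O(\nu^{-1/2})$ in $L^{16}$. Hölder's inequality gives

$$\mathbb EX_{ij}X_{ij}'=\mathbb E\operatorname{tr}\Gamma\Gamma'+O(\vartheta). \tag{20}$$

Let $\Gamma_l=G^{(ijl)}$. Expanding $\operatorname{tr}\Gamma'=\operatorname{tr}(\Gamma^{-1}\Gamma\Gamma')$ gives

$$\operatorname{tr}\Gamma'=r\operatorname{tr}\Gamma\Gamma'+\sum_{l\ne i,j}\frac{a_l\,z_l^\top\Gamma_l\Gamma_l'z_l}{(1+a_lz_l^\top\Gamma_lz_l)(1+a_l'z_l^\top\Gamma_l'z_l)}. \tag{21}$$

By Cauchy–Schwarz,

$$|z_l^\top\Gamma_l\Gamma_l'z_l|^2\le\|\Gamma_l\|\,\|\Gamma_l'\|\,(z_l^\top\Gamma_lz_l)(z_l^\top\Gamma_l'z_l).$$

So $z_l^\top\Gamma_l\Gamma_l'z_l$ has $L^2$ norm $O((\nu\nu')^{-1/2})$, by (18) and (19). Using (18) for the denominators, the $l$-th summand of (21) has expectation

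$$p_l(1-p_l')\big(\mathbb E\operatorname{tr}\Gamma_l\Gamma_l'+O(\vartheta)\big).$$

The matrix $\Gamma_l-\Gamma$ has rank at most one and lies between $0$ and $\Gamma_l$, and likewise with primes. Hence

$$|\operatorname{tr}\Gamma_l\Gamma_l'-\operatorname{tr}\Gamma\Gamma'|\le2\|\Gamma_l\|\,\|\Gamma_l'\|,$$

which has expectation $O(\vartheta)$ by (19). Also $\mathbb E\operatorname{tr}\Gamma'=1+O(\nu'^{-1/2})$ by (18). Taking expectations in (21), we find

$$1+O(\nu'^{-1/2})=\Big(r+\sum_{l\ne i,j}p_l(1-p_l')\Big)\big(\mathbb E\operatorname{tr}\Gamma\Gamma'+O(\vartheta)\big).$$

The first factor on the right is $d-\sum_lp_lp_l'+O(1)$, and $d-\sum_lp_lp_l'\ge(\nu+\nu')/2\ge\sqrt{\nu\nu'}$. Dividing by it and using (20) proves (ii). Taking $t'=t$ completes (i).

**The loss.** We have

$$\mathbb E\|M-\Lambda\|_F^2=\|\bar M-\Lambda\|_F^2+2\sum_i(\bar M_{ii}-\lambda_i)\omega_i\mathbb EX_{ii}+\sum_{i,j}\omega_i\omega_j\mathbb EX_{ij}^2.$$

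By (i), the middle term is at most $C\nu^{-1/2}(\|\bar M-\Lambda\|_F^2+\sum_i\omega_i^2/\nu)$ in absolute value. Applying (i) to the last term proves (iii). ∎

**Proof of Corollary 6.** Write

$$x^\top(M-\bar M)y=\sum_ix_iy_i\omega_iX_{ii}+\sum_{i<j}(x_iy_j+x_jy_i)\sqrt{\omega_i\omega_j}\,X_{ij}.$$

By Theorem 3(i), the first sum has $L^2$ norm at most $C\nu^{-1/2}\sum_i|x_iy_i|\omega_i$, and Cauchy–Schwarz gives the required bound. The terms of the second sum are orthogonal, as one sees by flipping the sign of a row that occurs in only one of two given pairs. Theorem 3(i) then bounds this sum too. ∎

### A.6 Proof of Theorem 4

In this section the weights $a_i$ may have either sign. Let $n(a,y)$ be the number of eigenvalues of $\sum_ia_iz_iz_i^\top$ that exceed $y$. It is nondecreasing in each $a_i$.

By (10), the squared singular values of $W(t)$ are the generalized eigenvalues of the pair $(Z^\top EZ,\ \sigma^{-2}I+Z^\top BZ)$. Sylvester's law of inertia therefore gives

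$$N(t,x)=n(a,1)\quad\text{for the weights }a\text{ in (8)}. \tag{22}$$

**Reading a count from one complex point.** Let

$$\psi(s)=\frac12+\frac1\pi\Big(\arctan s+\frac s{1+s^2}\Big).$$

This function increases from $0$ to $1$, with derivative $\frac2\pi(1+s^2)^{-2}$. It follows that $|\psi(s)-\mathbf 1_{s>s_0}|\le2/(1+s^2)$ whenever $|s_0|\le1$.

Let $\mu$ be a compactly supported positive measure of mass $d$ with Stieltjes transform $m_\mu$, and let $\eta=\operatorname{Im}w>0$. Put $s=(h-\operatorname{Re}w)/\eta$ and integrate against $\mu(dh)$. For $|y-\operatorname{Re}w|\le\eta$ we get

$$\left|\mu((y,\infty))-d-\frac1\pi\Big(\operatorname{Im}\!\int\log(h-w)\,\mu(dh)+\eta\operatorname{Re}m_\mu(w)\Big)\right|\le2\eta\operatorname{Im}m_\mu(w). \tag{23}$$

Define

$$\Phi(a,m)=\sum_i\log(1+a_im)+d\log(d/m)-mF_a(m)-d.$$

Then $\Theta(a,m)=d+\frac1\pi\big(\operatorname{Im}\Phi(a,m)+\operatorname{Im}F_a(m)\operatorname{Re}m\big)$. Moreover,

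$$\Phi(a,m_a(w))=\int\log(h-w)\,\mu_a(dh),$$

since both sides have derivative $-m_a(w)$ and equal $d\log(-w)+o(1)$ as $w\to\mathrm i\infty$. Thus (23) gives

$$\big|\mu_a((1,\infty))-\Theta(a,m_a(1+\mathrm i\eta))\big|\le2\eta\operatorname{Im}m_a(1+\mathrm i\eta). \tag{24}$$

The measure $\mu_a$ has no atom at $1$. An atom would force $|m_a(1+\mathrm i\eta)|\to\infty$ as $\eta\downarrow0$, whereas $F_a(m)\to0$ as $|m|\to\infty$. So $\eta\operatorname{Im}m_a(1+\mathrm i\eta)$ increases continuously from $0$ to $d$ with $\eta$. In particular, (24) proves that $\bar N(t,x)=\mu_a((1,\infty))$.

**Lemma A.3.** *There is an absolute constant $C_0$ with the following property. Let $a\in\mathbb R^V$, $\operatorname{Im}m=1$ and $w=F_a(m)$. Suppose that $\eta=\operatorname{Im}w\ge C_0\log(2V)$. Then with probability at least $1-e^{-c\eta}$,*

$$|n(a,y)-\Theta(a,m)|\le3\eta\quad\text{for all }y\text{ with }|y-\operatorname{Re}w|\le\eta.$$

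*Proof.* For the successive rows, put

$$\beta_j=\frac{a_j}{1+a_jm},\qquad\theta_j=|\beta_j|^2=-\operatorname{Im}\beta_j\le1,\qquad w_j=-\frac dm+\sum_{i\le j}\beta_i,\qquad\eta_j=\operatorname{Im}w_j.$$

Then $\eta_{j-1}=\eta_j+\theta_j$, $\eta_0\le d$ and $\eta_V=\eta$. Comparison with integrals gives

$$\sum_j\frac{\theta_j}{\eta_j}\le2\log d,\qquad\sum_j\frac{\theta_j}{\eta_{j-1}^2}\le\frac1\eta. \tag{25}$$

Let $H_j=\sum_{i\le j}a_iz_iz_i^\top$ and $G_j=(H_j-w_j)^{-1}$. We track two errors,

$$\Delta_j=\operatorname{tr}G_j-m,\qquad D_j=\operatorname{tr}\log(H_j-w_j)-\Phi\big((a_1,\dots,a_j,0,\dots,0),m\big).$$

Both vanish at $j=0$.

*Step 1: adding one row.* Suppose $|\Delta_{j-1}|\le1/8$. With $R=(H_{j-1}-w_j)^{-1}$, define

$$\xi_j=z_j^\top Rz_j-\operatorname{tr}R,\qquad\zeta_j=\eta_j(z_j^\top R^2z_j-\operatorname{tr}R^2),$$

$$\rho_j=\eta_j\operatorname{tr}R^2,\qquad g_j=z_j^\top Rz_j-m.$$

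We have $R-G_{j-1}=\beta_jRG_{j-1}$, and both resolvents have norm at most $1/\eta_j$. Any resolvent of a real symmetric matrix satisfies $\|(H-w)^{-1}\|_F^2=\operatorname{Im}\operatorname{tr}(H-w)^{-1}/\operatorname{Im}w$. For $C_0$ large, these facts give

$$\begin{gathered}\|G_{j-1}\|_F^2,\ \|R\|_F^2\le2/\eta_j,\qquad g_j=\Delta_{j-1}+\xi_j+O(1/\eta_j),\\ |\rho_j|\le\operatorname{Im}\operatorname{tr}R\le1+|\Delta_{j-1}|+2/\eta_j,\qquad\eta_j\operatorname{tr}RG_{j-1}=\rho_j+O(|\beta_j|/\eta_j).\end{gathered} \tag{26}$$

Suppose also that $|\xi_j|,|\zeta_j|\le1/8$, so that $|g_j|\le1/2$. Write

$$\mathcal E_j=\theta_j\big(\eta_j^{-1}+|\Delta_{j-1}|^2+|\xi_j|^2+|\zeta_j|^2\big).$$

Note that $1+a_jz_j^\top Rz_j=(1+a_jm)(1+\beta_jg_j)$. The matrix determinant lemma gives

$$D_j-D_{j-1}=\log(1+\beta_jg_j)-\operatorname{tr}\log(I+\beta_jR)+\beta_jm=\beta_j\xi_j+O(\mathcal E_j). \tag{27}$$

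The branches agree. For the rank-one update this follows by continuity from $a_j=0$, since $z_j^\top Rz_j\in\mathbb C^+$. Each remaining quotient is between two numbers in the same open half-plane, or is trivial.

The Sherman–Morrison formula and (26) give

$$\begin{aligned}\eta_j(\Delta_j-\Delta_{j-1})&=\eta_j\beta_j\operatorname{tr}RG_{j-1}-\frac{\beta_j(\rho_j+\zeta_j)}{1+\beta_jg_j}\\&=\beta_j^2\rho_j\Delta_{j-1}+J_j+O(\mathcal E_j),\end{aligned}$$

where $J_j=\beta_j^2\rho_j\xi_j-\beta_j\zeta_j$. Thus $\eta_j\Delta_j=U_j+J_j+O(\mathcal E_j)$, where $U_j=(\eta_j+\beta_j^2\rho_j)\Delta_{j-1}$ depends only on the earlier rows. Since $\eta_j+\theta_j=\eta_{j-1}$, the bound on $\rho_j$ yields

$$|U_j|\le\eta_{j-1}|\Delta_{j-1}|+O(\mathcal E_j).$$

So earlier errors are not amplified, whatever the weights are.

The function $\phi(u)=\sqrt{1+|u|^2}$ on $\mathbb C\cong\mathbb R^2$ has gradient and Hessian of norm at most one. Since $|J_j|^2=O(\mathcal E_j)$, Taylor's formula gives

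$$\phi(\eta_j\Delta_j)\le\phi(\eta_{j-1}\Delta_{j-1})+Y_j+C\mathcal E_j,\qquad Y_j=\frac{\operatorname{Re}(\overline{U_j}J_j)}{\phi(U_j)}. \tag{28}$$

*Step 2: summing the increments.* Let $\gamma\le1/8$ be a constant to be chosen. Let $\tau$ be the first $j$ with $\eta_j|\Delta_j|>\gamma\eta$, or $V$ if there is none. For $j\le\tau$ we have $|\Delta_{j-1}|\le\gamma\eta/\eta_{j-1}\le1/8$, so (26) holds.

For a real symmetric matrix $A$ with $\|A\|\le1/4$ and a standard Gaussian vector $z$,

$$\mathbb E\exp(z^\top Az-\operatorname{tr}A)\le\exp(2\|A\|_F^2). \tag{29}$$

Both $R$ and $\eta_jR^2$ have norm at most $1/\eta_j$ and squared Frobenius norm at most $2/\eta_j$. Apply (29) and Markov's inequality to their real and imaginary parts, multiplied by $\pm c\eta_j$ for a small $c$. This shows that $|\xi_j|,|\zeta_j|\le1/8$ for all $j\le\tau$, except with probability $8Ve^{-c\eta}$.

Now let $Q_j$ be any one of the four sequences

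$$Y_j,\qquad\pm\operatorname{Im}(\beta_j\xi_j),\qquad\min\big\{1,\theta_j(|\xi_j|^2+|\zeta_j|^2)\big\}.$$

On the event $j\le\tau$,

$$\mathbb E\big[e^{Q_j}\mid z_1,\dots,z_{j-1}\big]\le\exp(C\theta_j/\eta_j).$$

For the first three this is (29). For the last, use $e^s\le1+2s$ on $[0,1]$ and the conditional second moments of $\xi_j$ and $\zeta_j$, each at most $4/\eta_j$.

Apply the maximal inequality for nonnegative supermartingales, together with (25). Except with probability $4e^{-\gamma^2\eta}$, all partial sums of the four sequences up to time $\tau$ are at most $C\log d+\gamma^2\eta$. By (25) we also have

$$\sum_{j\le\tau}\theta_j|\Delta_{j-1}|^2\le\gamma^2\eta.$$

Outside the exceptional events, summing (27) and (28) therefore gives

$$\eta_\tau|\Delta_\tau|+|\operatorname{Im}D_\tau|\le C_1\big(\log(2V)+\gamma^2\eta\big),$$

where $C_1$ does not depend on $\gamma$ or $C_0$. Choose $\gamma=\min(1/8,1/(2C_1))$ and then $C_0\ge2C_1/\gamma$. The right side is now at most $\gamma\eta$. Hence $\tau=V$, $|\Delta_V|\le1/8$ and $|\operatorname{Im}D_V|\le\eta/8$. For $C_0$ large, the total failure probability is at most $e^{-c\eta}$.

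Finally, apply (23) to the eigenvalue counting measure of $H_V$:

$$|n(a,y)-\Theta(a,m)|\le2\eta\cdot\tfrac98+\tfrac1\pi\big(\tfrac\eta8+\tfrac\eta8\big)\le3\eta.\qquad∎$$

**Uniformity along the trajectory.** Put $\eta_*=C_2L$, with $C_2$ a large absolute constant. If $\eta_*\ge d$, then (9) is trivial, because both counts lie in $[0,d]$.

Otherwise, for each triple $(\sigma,t,x)$ choose $\eta$ so that $m=m_a(1+\mathrm i\eta)$ satisfies $\eta\operatorname{Im}m=\eta_*$. Set $y=\operatorname{Im}m$, $\hat a=ya$ and $\hat m=m/y$. This rescaling leaves $\Theta$ unchanged. By (22) and (24),

$$\operatorname{Im}\hat m=1,\qquad F_{\hat a}(\hat m)=y+\mathrm i\eta_*,\qquad N=n(\hat a,y),\qquad|\bar N-\Theta(\hat a,\hat m)|\le2\eta_*. \tag{30}$$

Taking imaginary parts in the definition of $F$ gives $\eta_*\le d/|\hat m|^2$, so $|\hat m|^2\le d$.

Write $\hat a_i=\tan\varphi_i$ with $|\varphi_i|<\pi/2$, and let $\chi_i=\cos\varphi_i+\hat m\sin\varphi_i$. Then $|\sin\varphi_i|\le|\chi_i|$ and $|\cos\varphi_i|\le|\hat m||\chi_i|$, so $|\chi_i|^2\ge1/(1+d)$. Also,

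$$\frac{\hat a_i}{1+\hat a_i\hat m}=\frac{\sin\varphi_i}{\chi_i},\qquad\frac\partial{\partial\varphi_i}\frac{\sin\varphi_i}{\chi_i}=\frac1{\chi_i^2},\qquad\arg(1+\hat a_i\hat m)=\arg\chi_i.$$

It follows that, on the region $\operatorname{Im}\hat m=1$, $|\hat m|^2\le d$, both $F$ and $\Theta$ are $CV^2$-Lipschitz functions of $(\operatorname{Re}\hat m,\varphi_1,\dots,\varphi_V)$ in the maximum norm.

Group the triples by the cell containing this vector in a grid of mesh $c/V^2$. Since $\hat a_i=f(\lambda_i)$ for some $f\in\mathcal F$, Lemma A.1 bounds the number of groups by $(2V)^C$. As in Section A.3, we may first restrict to triples with $\max_i|\hat a_i|$ below a fixed bound, and then let the bound grow.

In each group, let $a^-$ and $a^+$ be the coordinatewise infimum and supremum of $\hat a$. Let $m_*$ be the value of $\hat m$ at one member. For a small enough mesh constant, every member satisfies

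$$|F_{a^\pm}(m_*)-(y+\mathrm i\eta_*)|\le1,\qquad|\Theta(a^\pm,m_*)-\Theta(\hat a,\hat m)|\le1.$$

Apply Lemma A.3 to $(a^-,m_*)$ and $(a^+,m_*)$ in every group. For $C_2$ large, all these applications succeed with probability at least $1-\delta$. Since

$$n(a^-,y)\le n(\hat a,y)\le n(a^+,y),$$

we obtain $|N-\Theta(\hat a,\hat m)|\le3\eta_*+4$ for every triple. With (30), this gives $|N-\bar N|\le5\eta_*+4$, which proves (9).

**Optimality.** Take $t=0$, $\sigma=1$ and $V=d^4$. We use two published results.

- If $V/d^3\to\infty$, the total variation distance between $(Z^\top Z-VI)/\sqrt{Vd}$ and a $d\times d$ GOE matrix with off-diagonal variance $1/d$ tends to zero (Bubeck et al., 2016).
- For that GOE matrix, the supremum over a fixed bulk interval of the number of eigenvalues above a point, minus its semicircle prediction, is $(\sqrt2/\pi+o(1))\log d$ in probability (Bourgade et al., 2023, Theorem 1.2).

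At $t=0$, $\bar N/d$ is the tail function of a Marchenko–Pastur law with ratio $\gamma=d/V$. In the variable $s=(x-V-d)/\sqrt{Vd}$, this law has density

$$\frac{\sqrt{4-s^2}}{2\pi(1+\gamma+\sqrt\gamma\,s)},\qquad|s|\le2.$$

The variable $s$ differs from $(x-V)/\sqrt{Vd}$ by $\sqrt\gamma$. So $\bar N$ differs from the semicircle count by $O(d\sqrt\gamma)=o(1)$, uniformly in $x$. Therefore, with probability tending to one,

$$\sup_{x>0}|N(0,x)-\bar N(0,x)|\ge\Big(\frac{\sqrt2}{4\pi}-o(1)\Big)\log V.\qquad∎$$
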